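# The threshold for reconstructing a low-rank matrix under noise of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how strong a signal matrix of fixed rank must be to be recovered from noise of unknown distribution. The $n$ noise columns are i.i.d. with mean zero, and their coordinates may be arbitrarily dependent. Their covariance matrix has largest eigenvalue at most $\rho$ and trace at most $n\psi$, where $\rho$ and $\psi$ are fixed and $n\to\infty$. We assume a tail condition on one-dimensional projections, for which bounded moments of order $2+\delta$ suffice. The signal is centered and spread over the columns. We show that the threshold for its leading eigenvalue is $\rho+(\rho\psi)^{1/2}$. Above this value, a PCA with sample weights given by a convex program detects the signal, recovers a direction correlated with it and yields a nontrivial reconstruction. The variance it explains comes arbitrarily close to the best that can be guaranteed. Below the threshold, all three tasks are impossible in the worst case, even when the noise covariance is known to be $\rho I$. Since the threshold for white Gaussian noise is $(\rho\psi)^{1/2}$, not knowing the noise distribution costs exactly one noise variance.

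**MSC 2020 subject classifications:** Primary 62H25; secondary 62C20, 60B20.

**Keywords and phrases:** Barrier method, non-Gaussian noise, phase transition, spiked model, weighted PCA.

## 1. Introduction

We study the recovery of a deterministic $d\times n$ signal matrix $A=[a_1,\dots,a_n]$ of fixed rank $r$ from the data

$$X=[x_1,\dots,x_n]=\sqrt n\,A+W.\tag{1.1}$$

The columns $w_1,\dots,w_n$ of $W$ are i.i.d. with mean zero and covariance matrix $\Sigma_W$. Their distribution is unknown. Put $\Sigma_A=AA^T$ and $\Sigma=\Sigma_A+\Sigma_W$. Let $\lambda_{1(A)}$ and $\lambda_{1(W)}$ be the largest eigenvalues of $\Sigma_A$ and $\Sigma_W$, and let $u$ and $v$ be leading unit left and right singular vectors of $A$.

Shabalin and Nobel [17] treated (1.1) for white Gaussian noise with $d$ proportional to $n$. There, recovery begins at the phase transition of Baik, Ben Arous and Péché [2]. Yata and Aoshima [19] removed both normality and the restriction on $d/n$. In exchange, they assumed that $\lambda_{1(W)}$ is negligible relative to the signal, and they imposed fourth-moment conditions. This leaves open where recovery begins when the noise distribution is unknown.

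We answer this question under the conditions of Section 2: a weak tail condition on the projections $e^Tw_1$, and a signal that is centered and spread over the columns. If $\lambda_{1(W)}\le\rho$ and $\mathrm{tr}(\Sigma_W)/n\le\psi$, the worst-case threshold for $\lambda_{1(A)}$ is

$$\lambda_*=\rho+(\rho\psi)^{1/2}.\tag{1.2}$$

The main work is to attain (1.2). The sample covariance matrix need not obey a Marchenko–Pastur law, its norm may diverge, and conventional PCA may fail at every fixed signal strength.

Earlier sharp results use structure in the noise. Ding, Hopkins and Steurer [10] reach the Gaussian threshold with two moments, but with independent entries. Couillet [8] and Hong et al. [12] study weighted PCA when samples differ by a scalar noise level. Zhang and Mondelli [20] treat Gaussian noise with separable covariance, Landa et al. [13] treat unknown variance profiles, and Chen et al. [7] treat rotationally invariant noise. For dependent coordinates, Chafaï and Tikhomirov [6] obtain the Gaussian spectral edge under tail conditions on projections of every rank. Robust covariance estimators need only one-dimensional moment conditions, but their guarantees hold up to constant factors; see Abdalla and Zhivotovskiy [1]. We know of no earlier sharp threshold for the class considered here.

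Our estimator uses the barrier potential of Batson, Spielman and Srivastava [4], which Srivastava and Vershynin [18] applied to covariance estimation. Its weights solve a self-consistent equation, as in Maronna [14]. Its analysis uses leave-one-out comparisons, as in El Karoui [11]. The new element is a choice of weights that cancels the overfitting of each sample to the principal directions. The resulting inequalities involve only second moments.

Section 2 states the conditions and recalls the Gaussian result. Section 3 introduces the weighted PCA, and Section 4 uses it to reconstruct $A$. Section 5 treats the choice of its main parameter. Section 6 gives the lower bounds, and Section 7 gives examples. The proofs are in the appendices.

## 2. Conditions and the Gaussian threshold

Throughout, $n\to\infty$, and $d$, $A$ and the noise distribution may depend on $n$. There is no restriction on $d$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. We abbreviate "with probability tending to one" to w.h.p.

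For constants $\rho,\psi\ge0$ and $\lambda>0$, we consider the following conditions:

**(A-i)** $\limsup\lambda_{1(W)}\le\rho$ and $\limsup\mathrm{tr}(\Sigma_W)/n\le\psi$;

**(A-ii)** $n\sup_{\|e\|=1}P(|e^Tw_1|>t\sqrt n)\to0$ for every $t>0$;

**(A-iii)** $\lambda_{1(A)}\to\lambda$, $\|\sum_ja_j\|^2/n\to0$, and

$$\tau(K):=\limsup_{n}\sum_j\|a_j\|^2\,1\{n\|a_j\|^2>K\}\to0\quad\text{as }K\to\infty.$$

**Remark 2.1.** By Markov's inequality, (A-ii) holds if $\sup_{\|e\|=1}E|e^Tw_1|^{2+\delta}$ is bounded for some $\delta>0$. It also follows from (A-i) when $\rho=0$. It does not require $\|w_1\|$ to concentrate. The last part of (A-iii) holds if $n\sum_j\|a_j\|^4$ is bounded. Centering is natural here, because the sample mean is correlated with a common mean of the columns at any fixed strength.

The following result is known for Gaussian data.

**Theorem 2.1** ([5, 15])**.** *Let $\rho,\psi,\ell>0$ and $d/n\to\psi/\rho$. Let the $x_j$ be i.i.d. as $N(0,\rho I+\ell uu^T)$, and let $\hat u_1$ be a leading unit eigenvector of $XX^T$. Then*

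$$(\hat u_1^Tu)^2=\frac{(\ell^2-\rho\psi)_+}{\ell(\ell+\psi)}+o_p(1).$$

Thus the threshold for white Gaussian noise is $(\rho\psi)^{1/2}$. For $\lambda>\lambda_*$, define

$$\theta_*=\frac{\lambda(\lambda-\rho)}{\lambda-\rho+\psi}=\rho+\frac{(\lambda-\rho)^2-\rho\psi}{\lambda-\rho+\psi}.\tag{2.1}$$

Note that $\rho<\theta_*\le\lambda$.

## 3. Estimation of a signal direction by weighted PCA

Fix a target variance $\theta>0$ and a number $\eta\in(0,1]$. For $\beta\in(0,\infty)^n$, put

$$S(\beta)=\frac1{n\theta}\sum_{j=1}^n\frac{x_jx_j^T}{\beta_j^2}\quad\text{and}\quad R(\beta)=\{I-S(\beta)\}^{-1}.$$

On the set where $S(\beta)\prec I$, minimize

$$F(\beta)=2\sum_{j=1}^n(\beta_j-\log\beta_j)+\log\det R(\beta)+\eta\,\mathrm{tr}\{R(\beta)-I\}.\tag{3.1}$$

The last two terms are convex increasing functions of $S$, and $S(\beta)$ is convex in the semidefinite order. Hence the domain is convex and $F$ is strictly convex. Since $F$ diverges at the boundary and at infinity, it has a unique minimizer. This minimizer depends on the data only through the $n\times n$ matrix $S_D=X^TX/n$.

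From now on, $\beta$, $S$ and $R$ refer to the minimizer. Define

$$T=\frac{\mathrm{tr}(R^2-R)}n\quad\text{and}\quad\widehat P=\frac{R^2-R}{\mathrm{tr}(R^2-R)},$$

with $\widehat P=I/d$ if $T=0$. The matrix $\widehat P$ is positive semidefinite with trace one. It emphasizes the eigenvectors of $S$ whose eigenvalues are close to one. To obtain a unit vector $\hat u$, draw an eigenvector of $\widehat P$ with probability equal to its eigenvalue. Then $E(\hat u\hat u^T\mid X)=\widehat P$.

The first result says that a large value of $T$ certifies a population variance of nearly $\theta$.

**Theorem 3.1.** *Assume (A-i), (A-ii) and $\lambda_{1(A)}=O(1)$, where $A=O$ is allowed. For fixed $\theta$ and $\eta$, we have $T=O_p(1)$ and*

$$\{\theta-\mathrm{tr}(\Sigma\widehat P)\}\,T\le\psi+(\rho\psi T)^{1/2}+o_p(1).$$

The second says that a signal above $\lambda_*$ forces $T$ to be large.

**Theorem 3.2.** *Assume (A-i) to (A-iii), $\lambda>\lambda_*$ and $\rho<\theta<\theta_*$. There are $c,\eta_0>0$, depending only on $\lambda,\rho,\psi,\theta$ and an upper bound for the function $\tau$, such that for every fixed $\eta\le\eta_0$,*

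$$P(T\ge c/\eta)\to1.$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, for every $\varepsilon>0$ and every sufficiently small fixed $\eta$, w.h.p.*

$$\mathrm{tr}(\Sigma\widehat P)\ge\theta-\varepsilon\quad\text{and}\quad\mathrm{tr}(\Sigma_A\widehat P)\ge\theta-\rho-\varepsilon.$$

When $r=1$ and $\theta$ is close to $\theta_*$, the guaranteed squared overlap $u^T\widehat Pu$ is therefore arbitrarily close to

$$\frac{(\lambda-\rho)^2-\rho\psi}{\lambda(\lambda-\rho+\psi)}>0.\tag{3.2}$$

**Corollary 3.2.** *Assume (A-i), (A-ii), $\lambda>\lambda_*$ and $\rho<\theta<\theta_*$. Reject $A=O$ when $T\ge\eta^{-1/2}$. For every sufficiently small fixed $\eta$, the size of this test tends to zero and its power under (A-iii) tends to one.*

**Remark 3.1.** Consider the power spiked model of [19] with $r=1$, and suppose that $\mathrm{tr}(\Sigma_W)/(n\lambda_{1(A)})\to\kappa<\infty$. After rescaling, $\lambda=1$, $\rho=0$ and $\psi=\kappa$. Then (3.2) equals $1/(1+\kappa)$, the squared overlap in Theorem 3.1 of [19]. We obtain it with no moments beyond the second. On the other hand, [19] does not need (A-iii), allows fixed $n$, and treats all $r$ components.

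## 4. Reconstruction of the signal matrix by weighted PCA

We use the loss $L(\widehat A|A)=\|\widehat A-A\|_F^2$. The zero estimator has loss $\|A\|_F^2$.

Let $\widehat P_j$ be computed as $\widehat P$ with the $j$th column omitted, keeping the factor $1/(n\theta)$. Define

$$\widehat A=\frac{1-\rho/\theta}{\sqrt n}\,[\widehat P_1x_1,\dots,\widehat P_nx_n].$$

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, for every $\varepsilon>0$ and every sufficiently small fixed $\eta$,*

$$\limsup_n\big[E\{L(\widehat A|A)\}-\|A\|_F^2\big]\le-\frac{(\theta-\rho)^2}{\theta}+\varepsilon.$$

Thus nontrivial reconstruction is possible whenever $\lambda>\lambda_*$.

**Remark 4.1.** In the setting of Remark 3.1, the bound on the risk approaches $\kappa/(1+\kappa)$. For $\kappa>0$, this is below both limiting losses found in [19]: $\kappa$ for conventional PCA and $2\{1-(1+\kappa)^{-1/2}\}$ for the noise-reduction method.

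## 5. Choice of the target variance $\theta$

The direction can be estimated by searching over $\theta$. Let $\mathcal G$ be a fixed finite set of positive numbers. Let $\hat\theta$ be the largest $\theta\in\mathcal G$ for which $T\ge\eta^{-1/2}$, or $\min\mathcal G$ if there is none. This rule does not use $\lambda$, $\rho$, $\psi$ or $r$.

**Proposition 5.1.** *Assume (A-i) to (A-iii) and $\lambda>\lambda_*$. Suppose that $\mathcal G$ contains a point $\theta\in(\rho,\theta_*)$, and compute $\widehat P$ at $\hat\theta$. For every $\varepsilon>0$ and every sufficiently small fixed $\eta$, w.h.p.*

$$\hat\theta\ge\theta\quad\text{and}\quad\mathrm{tr}(\Sigma\widehat P)\ge\hat\theta-\varepsilon.$$

## 6. Lower bounds

In this section, $\rho,\psi>0$ and $d/n\to\psi/\rho$. We let $\widetilde P$ denote an arbitrary estimator that is positive semidefinite with trace one. This includes $\tilde u\tilde u^T$ for any estimated unit vector $\tilde u$.

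**Theorem 6.1.** *Let $0<\lambda<\lambda_*$. Take any estimators $\widetilde P$ and $\widetilde A$. Take any test of $A=O$ whose size tends to zero whenever $\Sigma_W=\rho I$ and (A-ii) holds. There is a sequence of models with $r=1$ and $\Sigma_W=\rho I$, satisfying (A-i) to (A-iii), along which*

$$E(u^T\widetilde Pu)\to0,\qquad\liminf_nE\{L(\widetilde A|A)\}\ge\lambda,$$

*and the power of the test tends to zero. The noise can be taken to be a mixture of two centered normal distributions whose covariance matrices have bounded norm.*

**Theorem 6.2.** *Let $\lambda>\lambda_*$. For any $\widetilde P$, there is a sequence of models with $r=1$ and Gaussian noise, satisfying (A-i) to (A-iii), along which*

$$\limsup_nE\{\mathrm{tr}(\Sigma\widetilde P)\}\le\theta_*\quad\text{and}\quad\limsup_nE(u^T\widetilde Pu)\le\frac{\theta_*-\rho}{\lambda-\rho}.$$

In both theorems the signals satisfy $n\sum_j\|a_j\|^4\le4\lambda^2$. The statements are minimax ones: the unfavourable noise distribution depends on $u$.

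**Remark 6.1.** Together with Sections 3 and 4, these results identify $\lambda_*$ as the threshold and $\theta_*$ as the supremum of the explained variances that can be guaranteed. They show that (3.2) is optimal up to the factor $1-\rho/\lambda$. We do not determine the exact minimax value of the overlap or of $L$. For $r\ge2$, our guarantees use only the leading eigenvalue and do not assert recovery of each component. We do not know whether (A-ii) can be removed when $\rho>0$.

## 7. Examples

### 7.1. A mixture model

Suppose that $x_j=\mu_i+w_j$ when the $j$th sample belongs to class $i\in\{1,\dots,l\}$, and that the labels are unobserved. Let the class proportions be $\pi_i$. Assume that the $\|\mu_i\|$ are bounded, that $\|\sum_i\pi_i\mu_i\|\to0$, and that the largest eigenvalue of $\Sigma_A=\sum_i\pi_i\mu_i\mu_i^T$ tends to $\lambda>0$. Then (A-iii) holds.

In particular, take two balanced classes with means $\pm\mu$. Under (A-i) and (A-ii), we recover a direction correlated with $\mu$ as soon as $\lim\|\mu\|^2>\rho+(\rho\psi)^{1/2}$. The lower bounds use other signals, so we do not claim necessity within this subclass.

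### 7.2. Failure of conventional PCA

Let $r=1$ and $d/n\to\psi>0$. Let $w_1$ be drawn from $N(0,\sqrt n\,I)$ with probability $n^{-1/2}$, and let it be zero otherwise. Then $\Sigma_W=I$ and (A-ii) holds.

The largest eigenvalue $\hat\lambda_1$ of $XX^T/n$ is at least $\max_j\|x_j\|^2/n$, which diverges in probability. Its eigenvector satisfies

$$\hat\lambda_1(\hat u_1^Tu)^2\le\|X^Tu\|^2/n=O_p(1).$$

Hence $\hat u_1^Tu=o_p(1)$ for every fixed $\lambda$. Under (A-iii), Corollary 3.1 applies whenever $\lambda>1+\psi^{1/2}$.

## Appendix A

This appendix contains the lemmas. Dividing $X$ by $\theta^{1/2}$ divides $\lambda,\rho,\psi$ and $\theta_*$ by $\theta$, so we take $\theta=1$. In Lemmas A.1 to A.4 we assume the conditions of Theorem 3.1, and constants may depend on $\eta$.

Put $z_j=x_j/\sqrt n$ and $\Sigma_j=\Sigma_W+na_ja_j^T$. Then $E(z_jz_j^T)=\Sigma_j/n$, and the average of the $\Sigma_j$ is $\Sigma$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $X$. A bar denotes an average over $j$.

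The equation $\nabla F=0$ reads

$$\beta_j=g_j+\eta h_j,\quad\text{where }g_j=1+\frac{z_j^TRz_j}{\beta_j^2}\text{ and }h_j=\frac{z_j^TR^2z_j}{\beta_j^2}.\tag{A.1}$$

In particular, $\beta_j\ge g_j\ge1$. Since $RS=R-I\succeq O$ has rank at most $n$,

$$\bar h=T,\qquad\|R-I\|_F^2\le nT,\qquad\bar g=1+\mathrm{tr}(R-I)/n\le1+T^{1/2}.\tag{A.2}$$

We compare two ways of removing the $j$th column.

- Keeping the other weights gives $R_j'=(I-S+z_jz_j^T/\beta_j^2)^{-1}$.
- Minimizing the objective $F_j$ formed from the other columns gives weights $\beta^{(j)}$ and matrices $S_j$ and $R_j=(I-S_j)^{-1}$. These are independent of $z_j$.

Put

$$q_j=z_j^TR_jz_j,\quad p_j=\|R_jz_j\|^2,\quad q_j'=z_j^TR_j'z_j,\quad p_j'=\|R_j'z_j\|^2,$$

and $D_j=F_j((\beta_k)_{k\ne j})-F_j(\beta^{(j)})\ge0$. For $q,p\ge0$, define

$$\Gamma(q,p)=\min_{y>0}\Big\{2(q+y)^{1/2}-\log y+\frac{\eta p}y\Big\},\qquad\varphi(q)=\frac{1+(1+4q)^{1/2}}2.$$

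The function $\Gamma$ is continuous and strictly increasing in each argument. The function $\varphi$ is concave and satisfies $\varphi^2-\varphi=q$.

**Lemma A.1.** *Let $\delta_k=\{1-(\beta_k^{(j)}/\beta_k)^2\}_+$ for $k\ne j$. Then*

$$D_j+\Gamma(q_j',p_j')\le\Gamma(q_j,p_j),\qquad\beta_j+D_j\le4(1+p_j)^{1/2},\tag{A.3}$$

$$h_j\le p_j',\qquad g_j\le\varphi(q_j)+\eta p_j,\tag{A.4}$$

$$D_j\ge\frac14\sum_{k\ne j}\delta_k^2+\frac{\eta\|R_j'-R_j\|_F^2}{\|R\|}.\tag{A.5}$$

*Proof.* Fix the weights of the other columns, and let $q,p$ be the corresponding quadratic forms in $z_j$. By the Sherman–Morrison and determinant formulas, inserting $z_j$ with parameter $b$ increases the objective by

$$2b-\log(b^2-q)+\frac{\eta p}{b^2-q}.$$

The minimum over $b$ is $\Gamma(q,p)$. Therefore

$$\min F-\min F_j=D_j+\Gamma(q_j',p_j')\le\Gamma(q_j,p_j).\tag{A.6}$$

Taking $y=1+p_j$ and using $q_j\le p_j$ gives $\Gamma(q_j,p_j)\le4(1+p_j)^{1/2}$. Also, $\Gamma(q_j',p_j')\ge2(\beta_j-\log\beta_j)\ge\beta_j$. This proves (A.3).

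The Sherman–Morrison formula also gives $g_j=(1-q_j'/\beta_j^2)^{-1}$ and $Rz_j=g_jR_j'z_j$. Hence

$$h_j=(g_j/\beta_j)^2p_j'\le p_j'\quad\text{and}\quad q_j'=\beta_j^2(1-1/g_j)\ge g_j^2-g_j.$$

The minimum defining $\Gamma(q,0)$ is attained at $y=\varphi(q)\ge1$ and equals $2\varphi(q)-\log\varphi(q)$. Thus

$$2g_j-\log g_j\le\Gamma(q_j',0)\le\Gamma(q_j,p_j)\le2\varphi(q_j)-\log\varphi(q_j)+\eta p_j.$$

The function $2y-\log y$ has slope at least one on $[1,\infty)$, so (A.4) follows.

Since $\nabla F_j(\beta^{(j)})=0$, the number $D_j$ is the sum of the Bregman divergences of the three convex terms of $F_j$. With $t_k=\beta_k/\beta_k^{(j)}$, the first term contributes $2\sum_k(t_k-1-\log t_k)$. For $t\ge1$,

$$2(t-1-\log t)\ge(1-1/t)^2\ge(1-t^{-2})^2/4.$$

The second term contributes a nonnegative amount. The third is an increasing function of the convex matrix $S(\beta)$. Its divergence in $\beta$ is therefore at least its divergence in $S$, which is

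$$\eta\,\mathrm{tr}\{(R_j'-R_j)(R_j')^{-1}(R_j'-R_j)\}.$$

Since $R_j'\preceq R$, we obtain (A.5). □

**Lemma A.2.** *$E(p_J)$, $E(\beta_J^2)$, $E(D_J)$ and $E(T)$ are bounded.*

*Proof.* For a set $\mathcal I$ of columns, let $m_{\mathcal I}$ be the minimum of the objective formed from them, and let $R_{\mathcal I}$ be the corresponding matrix. For $j\notin\mathcal I$, the argument for (A.6) gives

$$0\le m_{\mathcal I\cup\{j\}}-m_{\mathcal I}\le4(1+\|R_{\mathcal I}z_j\|^2)^{1/2}.$$

The objective is at least the sum of its parameters $\beta_k$. Summing the analogue of (A.1) over $\mathcal I$ thus gives

$$\eta\,\mathrm{tr}(R_{\mathcal I}^2-I)\le m_{\mathcal I}\le\min F.$$

Put $m=E(\min F)/n$. This is finite, as one sees by taking every $\beta_j^2$ equal to $1+2\sum_k\|z_k\|^2$. By independence,

$$E\|R_{\mathcal I}z_j\|^2\le\frac{\mathrm{tr}(\Sigma_j)}n+\frac{\|\Sigma_j\|m}\eta\le C(1+n\|a_j\|^2)(1+m).$$

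Insert the columns one at a time. Since $\sum_j\|a_j\|^2=O(1)$, Jensen's inequality gives $m\le C(1+m)^{1/2}$. Hence $m$ is bounded, and so is $E(p_J)$. The other claims follow from (A.3) and $T\le\bar\beta/\eta$. □

**Lemma A.3.** *We have $\|R^k-R_J^k\|_*=o_p(n)$ for $k=1,2$, and $p_J'\le p_J+o_p(1)$.*

*Proof.* By (A.2) and Lemma A.2, $\|R-I\|_F=O_p(n^{1/2})$. Then (A.5) gives $\|R_J'-R_J\|_F=O_p(n^{1/4})$. The rank-one matrix $R-R_j'$ has norm $h_j/g_j\le\beta_j/\eta$. Thus $\|R-R_J\|_F=O_p(n^{1/4})$.

The range of $R-R_J$ lies in the span of the data, so $\|R-R_J\|_*=O_p(n^{3/4})$. For $k=2$, write $R^2=I+2(R-I)+(R-I)^2$ to get

$$\|R^2-R_J^2\|_*\le2\|R-R_J\|_*+(\|R-I\|_F+\|R_J-I\|_F)\|R-R_J\|_F=o_p(n).$$

For the last claim, fix $\varepsilon>0$ and put

$$Q=\{(1+\varepsilon)I-S_j\}^{-1},\qquad e_k=z_k/\beta_k^{(j)},\qquad\gamma_k=e_k^TQz_j\quad(k\ne j).$$

The weighted matrix defining $R_j'$ is at least $S_j-\sum_k\delta_ke_ke_k^T$. For positive definite $B$, we have $B^{-1}\succeq2Q-QBQ$. Apply this with $B=(R_j')^{-1}+\varepsilon I$, and use $R_j-Q\preceq\varepsilon R_j^2$. We obtain

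$$q_j'\ge q_j-\varepsilon p_j-\sum_k\delta_k\gamma_k^2.$$

Since $\sum_k\gamma_k^2=z_j^TQS_jQz_j\le p_j$, (A.5) gives

$$\sum_k\delta_k\gamma_k^2\le2(D_jp_j)^{1/2}\max_k|\gamma_k|.$$

The vectors $Qe_k$ are independent of $w_j$ and have norm at most $1/\varepsilon$. Also, $\|a_J\|=o_p(1)$. A union bound and (A-ii) give $\max_k|\gamma_k|=o_p(1)$ for $j=J$. Since $p_J$ and $D_J$ are tight and $\varepsilon$ is arbitrary, $q_J'\ge q_J-o_p(1)$.

Given $t>0$ and a compact set of values $(q,p)$, there is $\delta>0$ such that $\Gamma((q-\delta)_+,p+t)>\Gamma(q,p)$ on that set. By (A.3) and tightness, $P(p_J'>p_J+t)\to0$. □

**Lemma A.4.** *We have*

$$T\le\frac{\mathrm{tr}(\Sigma R^2)}n+o_p(1),\tag{A.7}$$

$$\bar g\le\varphi\Big(\frac{\mathrm{tr}(\Sigma R)}n\Big)+\eta\frac{\mathrm{tr}(\Sigma R^2)}n+o_p(1).\tag{A.8}$$

*Proof.* For (A.7), take $\xi_j=h_j$ and $\phi(q,p)=p$. For (A.8), take $\xi_j=g_j$ and $\phi(q,p)=\varphi(q)+\eta p$. In both cases $\phi$ is nonnegative, continuous and concave. By (A.4) and Lemma A.3,

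$$\xi_J\le\phi(q_J,p_J)+o_p(1).$$

Moreover, $\xi_J\le\beta_J/\eta$ is uniformly integrable by Lemma A.2.

Write $U(B,R)=(\mathrm{tr}(BR),\mathrm{tr}(BR^2))/n$. By (A.2), $\Delta(R)=\bar\xi-\phi(U(\Sigma,R))$ is a continuous function of normalized traces of $R-I$ and $R^2-I$. Put $\chi(R)=\min\{\Delta(R)_+,1\}$. Lemma A.3 and $\|\Sigma_J\|=O_p(1)$ give

$$\chi(R_J)-\chi(R)=o_p(1)\quad\text{and}\quad U(\Sigma_J,R_J)-U(\Sigma_J,R)=o_p(1).$$

Let $\phi_K=\min(\phi,K)$, which is bounded and concave. Then

$$\begin{aligned}
E\{\chi(R)\min(\xi_J,K)\}&\le E\{\chi(R_J)\phi_K(q_J,p_J)\}+o(1)\\
&\le E\{\chi(R_J)\phi_K(U(\Sigma_J,R_J))\}+o(1)\\
&=E\{\chi(R)\phi_K(U(\Sigma_J,R))\}+o(1)\\
&\le E\{\chi(R)\phi(U(\Sigma,R))\}+o(1).
\end{aligned}$$

The first and third steps use bounded convergence. The second is Jensen's inequality over $w_J$, given $J$ and the other columns. The fourth is Jensen's inequality over $J$, given $X$.

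Letting $K\to\infty$ gives $\limsup E\{\chi(R)\Delta(R)\}\le0$. Therefore $\Delta(R)_+=o_p(1)$. □

Call a vector or matrix function of $W$ *equivariant* if permuting the columns of $W$ permutes its indices in the same way.

**Lemma A.5.** *Assume (A-iii). Let $M\in\mathbb R^{n\times n}$ and $\zeta\in\mathbb R^n$ be equivariant, with $\|M\|\le b$ for a constant $b$ and $\|\zeta\|=O_p(1)$.*

*(a) We have $\zeta^Tv=o_p(1)$. If $M\succeq O$, then $v^TMv=\mathrm{tr}(M)/n+o_p(1)$.*

*(b) For every $t>0$, there is $c>0$, depending only on $t,b,\lambda$ and $\tau$, such that w.h.p. $\|(Mv)_{\mathcal B}\|\le t$ for all index sets $\mathcal B$ with $|\mathcal B|\le cn$.*

*Proof.* We have $v=A^Tu/\lambda_{1(A)}^{1/2}$. Truncating and centering gives $v=v'+v''$, where $v'$ has sum zero, $\|v'\|\le1$ and $\|v'\|_\infty\le K/\sqrt n$. By (A-iii), $\limsup_n\|v''\|\to0$ as $K\to\infty$. It suffices to treat $v'$ for fixed $K$.

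By exchangeability, we may replace $v'$ by an independent uniformly random permutation $\nu$ of its entries, and condition on $W$. Then

$$E(\nu\nu^T)=\frac{\|v'\|^2}{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^T}n\Big).\tag{A.9}$$

The walk that transposes a uniformly chosen pair of distinct indices has spectral gap $2/(n-1)$ [9]. Thus

$$\mathrm{Var}\,\Phi(\nu)\le\frac{n-1}2E\{\Phi(\nu)-\Phi(\nu')\}_+^2,$$

where $\nu'$ results from one step. For convex $\Phi$, transposing $j$ and $k$ decreases $\Phi$ by at most $2\|v'\|_\infty|\partial_j\Phi-\partial_k\Phi|$, with subgradients where necessary. Consequently,

$$\mathrm{Var}\,\Phi(\nu)\le\frac{4K^2}nE\|\nabla\Phi(\nu)\|^2.\tag{A.10}$$

Part (a) follows from (A.9) and (A.10).

For (b), put $f=M\nu$. By (A.9), $E(f_j^2)\le b^2/(n-1)$. Applying (A.10) to $f_j^2$ gives $E(f_j^4)\le C/n^2$, where $C$ depends only on $b$ and $K$. The function

$$\Phi(\nu)=\Big\{\sum_j(|f_j|-K'/\sqrt n)_+^2\Big\}^{1/2}$$

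is convex and $b$-Lipschitz. Its second moment is at most $C/K'^2$, and its variance tends to zero by (A.10). Finally, $\|f_{\mathcal B}\|\le\Phi(\nu)+K'(|\mathcal B|/n)^{1/2}$. Choose $K$, $K'$ and $c$ in this order. □

## Appendix B

This appendix proves the results of Sections 3 to 6.

*Proof of Theorem 3.1.* Take $\theta=1$. Lemma A.2 gives $T=O_p(1)$. By (A.2),

$$\mathrm{tr}(\Sigma R^2)=nT\,\mathrm{tr}(\Sigma\widehat P)+\mathrm{tr}(\Sigma)+\mathrm{tr}\{\Sigma(R-I)\}\le nT\,\mathrm{tr}(\Sigma\widehat P)+\mathrm{tr}(\Sigma)+\|\Sigma\|_F(nT)^{1/2}.$$

By (A-i), $\mathrm{tr}(\Sigma)/n\le\psi+o(1)$ and $\|\Sigma\|_F^2/n\le\rho\psi+o(1)$. Now apply (A.7). □

*Proof of Theorem 3.2.* Take $\theta=1$. The assumption $\rho<\theta<\theta_*$ becomes

$$\rho<1<\lambda\quad\text{and}\quad(\lambda-1)(\lambda-\rho)>\psi.\tag{B.1}$$

All constants in this proof are independent of $\eta$.

Let $\Pi$ project onto the orthogonal complement of the column space of $A$. A superscript $\circ$ refers to the solution of (3.1) for the data $\Pi X=\Pi W$. These data have no signal and satisfy (A-i) and (A-ii). Put

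$$H=W^T\Pi W/n,\qquad B=\mathrm{diag}(\beta^\circ),\qquad N=B^{-1}HB^{-1}.$$

Then $O\preceq N\prec I$, and the diagonal entries of $(I-N)^{-1}$ are the $g_j^\circ$.

*Step 1: the solution without signal.* Theorem 3.1 gives

$$(1-\rho)T^\circ\le\psi+(\rho\psi T^\circ)^{1/2}+o_p(1).$$

Hence $T^\circ\le K_0$ w.h.p., for a constant $K_0$. By (A.1), (A.2), (A.8) and (A-i), w.h.p. $\bar\beta^\circ\le C$ and

$$\bar\beta^\circ\le\varphi\big(\psi+\rho(\bar\beta^\circ-1)\big)+C\eta.$$

Since $\varphi^2-\varphi=q$, it follows that $(\bar\beta^\circ-1)(\bar\beta^\circ-\rho)\le\psi+C\eta$. By (B.1), there is $\lambda'<\lambda$ such that $\bar\beta^\circ\le\lambda'$ w.h.p. for every sufficiently small $\eta$.

For $\varepsilon\in(0,1)$, put $Q=\{(1+\varepsilon)I-N\}^{-1}$ and $G=B^{-1}QB^{-1}$. Both have norm at most $1/\varepsilon$. We have

$$(I-N)^{-1}-Q\preceq\varepsilon(I-N)^{-2}\quad\text{and}\quad\mathrm{tr}\{(I-N)^{-2}\}=n(\bar g^\circ+T^\circ).$$

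Using (A.1), $\beta_j^\circ\ge1$ and Jensen's inequality, we get w.h.p.

$$\frac{\mathrm{tr}(G)}n\ge\frac1n\sum_j\frac{g_j^\circ}{(\beta_j^\circ)^2}-C\varepsilon\ge\frac1{\lambda'}-K_0\eta-C\varepsilon.$$

We can therefore fix $\varepsilon,\delta>0$ such that, for every sufficiently small $\eta$,

$$\lambda\,\mathrm{tr}(G)/n\ge1+\delta\quad\text{w.h.p.}\tag{B.2}$$

*Step 2: the signal changes a positive fraction of the weights.* Put $\zeta=W^Tu/\sqrt n$ and $y=X^Tu/\sqrt n=\lambda_{1(A)}^{1/2}v+\zeta$. The matrix $S_D-H$ has rank at most $r$, and $S_D-H\succeq yy^T$.

By (A-ii), for each $t>0$, w.h.p. all $|\zeta_j|$ are at most $t$. The sum $\sum_j\min(\zeta_j^2,t^2)$ has mean at most $\lambda_{1(W)}$ and variance at most $t^2\lambda_{1(W)}$. Thus $\|\zeta\|^2\le\rho+o_p(1)$.

For $f\in\mathbb R^n$, define

$$\mathcal Q(f)=(y^TB^{-1}f)^2-f^T\{(1+\varepsilon)I-N\}f.$$

Take $f=QB^{-1}v$. By uniqueness of the minimizer, $G$, $G\zeta$ and $QB^{-1}$ are equivariant functions of $W$. Lemma A.5(a) and (B.2) give

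$$\mathcal Q(f)=(y^TGv)^2-v^TGv=\frac{\mathrm{tr}(G)}n\Big\{\lambda\frac{\mathrm{tr}(G)}n-1\Big\}+o_p(1)\ge\frac\delta{2\lambda}\quad\text{w.h.p.}$$

Let $\mathcal B=\{j:\beta_j^2>(1+\varepsilon)(\beta_j^\circ)^2\}$. Let $f'$ be $f$ with its entries in $\mathcal B$ set to zero, and put $b=B^{-1}f'$. The constraint $S\prec I$ is equivalent to $S_D\prec\mathrm{diag}(\beta_j^2)$. Therefore

$$(1+\varepsilon)\|f'\|^2\ge\sum_j\beta_j^2b_j^2\ge b^THb+(y^Tb)^2,$$

which says that $\mathcal Q(f')\le0$.

The matrix of $\mathcal Q$ has bounded norm w.h.p., and $\|f\|\le1/\varepsilon$. Hence $\|f_{\mathcal B}\|$ is bounded below by a positive constant w.h.p. Lemma A.5(b) gives $|\mathcal B|\ge c_1n$ w.h.p., and so

$$\sum_j\frac{(\beta_j-\beta_j^\circ)^2}{\beta_j\beta_j^\circ}\ge c_2n\quad\text{w.h.p.},\tag{B.3}$$

for constants $c_1,c_2>0$.

*Step 3: this change forces $T$ to be large.* Let $F_0$ be the objective (3.1) for the data $\Pi W$, with $\eta=0$. Both $\beta$ and $\beta^\circ$ lie in its domain, because $H\preceq S_D$.

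Put $\Delta=\mathrm{diag}(\beta)$, and let $\tilde g_j$ be the $j$th diagonal entry of $(I-\Delta^{-1}H\Delta^{-1})^{-1}$. The same expression with $S_D$ in place of $H$ gives $g_j$. Hence $\tilde g_j\le g_j$. Eigenvalue interlacing and (A.2) give

$$\sum_j(g_j-\tilde g_j)\le r(\|R\|-1)\le r(nT)^{1/2}.$$

Put $e_j=\beta_j-\tilde g_j\ge0$ and $e_j^\circ=\beta_j^\circ-g_j^\circ\ge0$. Then

$$\partial_jF_0(\beta)=2e_j/\beta_j\quad\text{and}\quad\partial_jF_0(\beta^\circ)=2e_j^\circ/\beta_j^\circ.$$

The function $F_0(\beta)+2\sum_j\log\beta_j$ is convex, so its gradient is monotone. This gives

$$\begin{aligned}
\sum_j\frac{(\beta_j-\beta_j^\circ)^2}{\beta_j\beta_j^\circ}
&\le\sum_j\Big(\frac{e_j}{\beta_j}-\frac{e_j^\circ}{\beta_j^\circ}\Big)(\beta_j-\beta_j^\circ)\le\sum_j(e_j+e_j^\circ)\\
&\le\eta n(T+T^\circ)+r(nT)^{1/2}.
\end{aligned}$$

By (B.3) and $T=O_p(1)$, we have $\eta(T+K_0)\ge c_2-o_p(1)$. If $\eta K_0\le c_2/4$, then $T\ge c_2/(2\eta)$ w.h.p. □

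*Proofs of Corollaries 3.1 and 3.2 and Proposition 5.1.* For small $\eta$, Theorem 3.2 gives $T\ge\eta^{-1/2}$ w.h.p. On this event, Theorem 3.1 gives

$$\mathrm{tr}(\Sigma\widehat P)\ge\theta-\psi\eta^{1/2}-(\rho\psi)^{1/2}\eta^{1/4}-o_p(1).$$

Since $\mathrm{tr}(\Sigma_W\widehat P)\le\lambda_{1(W)}$, Corollary 3.1 follows.

When $A=O$ and $\theta>\rho$, Theorem 3.1 bounds $T$ w.h.p. by a constant independent of $\eta$. This proves Corollary 3.2.

Finally, Theorem 3.1 holds simultaneously at the finitely many points of $\mathcal G$. Together with Theorem 3.2, this proves Proposition 5.1. □

*Proof of Theorem 4.1.* Put $\alpha=1-\rho/\theta$. The matrix $\widehat P_j$ is independent of $w_j$, and $\widehat P_j^2\preceq\widehat P_j$. Hence

$$E\{L(\widehat A|A)\}-\|A\|_F^2\le-(2\alpha-\alpha^2)\sum_jE(a_j^T\widehat P_ja_j)+\alpha^2\lambda_{1(W)}.$$

Since $T\ge1$ w.h.p., Lemma A.3 gives $\|\widehat P_J-\widehat P\|=o_p(1)$. By the last part of (A-iii), the sum equals $E\{\mathrm{tr}(\Sigma_A\widehat P)\}+o(1)$. By Corollary 3.1, its lower limit is at least $\theta-\rho-\varepsilon$. The result follows from

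$$-(2\alpha-\alpha^2)(\theta-\rho)+\alpha^2\rho=-(\theta-\rho)^2/\theta.\qquad□$$

For the lower bounds, take $A=(\lambda/n)^{1/2}u\xi^T$, where $u$ is uniform on the unit sphere and $\xi\sim N(0,I_n)$ is independent of $u$. The event

$$\big|\|\xi\|^2/n-1\big|\le n^{-1/4},\qquad\Big|\sum_j\xi_j\Big|\le n^{3/4},\qquad\sum_j\xi_j^4\le4n\tag{B.4}$$

has probability tending to one and implies (A-iii). An upper bound on the prior average of a nonnegative criterion therefore holds, up to a factor $1+o(1)$, for some deterministic $(u,\xi)$ satisfying (B.4).

*Proof of Theorem 6.1.* Rescale so that $\rho=1$. For small $\varepsilon>0$, put $\pi_1=1-\varepsilon^3$, $\pi_2=\varepsilon^3$ and

$$s_1=\frac{1-\varepsilon}{\pi_1},\quad s_2=\frac\varepsilon{\pi_2},\quad b_1=(1-\lambda)_+,\quad b_2=\frac{1-\pi_1b_1}{\pi_2}.$$

A column has type $l$ with probability $\pi_l$, and its noise is then $N(0,s_l(I-uu^T)+b_luu^T)$. Thus $\Sigma_W=I$ and (A-ii) holds.

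Averaged over $\xi$, a column of type $l$ has distribution $N(0,s_l(I+t_luu^T))$, where $t_l=(\lambda+b_l)/s_l-1$. For small $\varepsilon$, both $t_l$ are positive. As $\varepsilon\to0$, we have $t_1\to(\lambda-1)_+$ and $\pi_2t_2^2=O(\varepsilon)$. Since $\lambda<1+\psi^{1/2}$, we can fix $\varepsilon$ so that

$$\pi_1t_1^2+\pi_2t_2^2<\psi.$$

We now use the second moment method, as in [3, 16]. Reveal the types, and let $n_l$ be their counts. After division by $s_l^{1/2}$, the data of type $l$ can be represented as $u\omega_l^T+Z_l$. Here $Z_l$ is standard Gaussian and $\omega_l\sim N(0,t_lI_{n_l})$. Reveal the norms $\|\omega_l\|$ as well. For some fixed $\delta>0$, w.h.p.

$$\sum_l\|\omega_l\|^4/n_l\le(1-\delta)d.$$

Condition on revealed values satisfying this bound.

Let $\Lambda_u$ be the likelihood ratio given $u$ with respect to pure Gaussian noise, and let $\Lambda=E_u(\Lambda_u)$. Write $E_0$ for expectation under pure noise. Primes denote independent copies. The even moments of a coordinate of a uniform unit vector in $\mathbb R^m$ are at most those of $N(0,1/m)$. Hence

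$$E_0(\Lambda_u\Lambda_{u'})=E_{\omega,\omega'}\exp\Big(u^Tu'\sum_l\omega_l^T\omega_l'\Big)\le\exp\Big\{\frac{(1-\delta)d(u^Tu')^2}2\Big\}.$$

The same comparison for $u^Tu'$ gives

$$E_0(\Lambda^2)\le\delta^{-1/2}\quad\text{and}\quad E_{u,u'}\{(u^Tu')^2E_0(\Lambda_u\Lambda_{u'})\}\le\delta^{-3/2}/d.$$

The posterior mean $M$ of $uu^T$ satisfies

$$\|M\|_F^2=\Lambda^{-2}E_{u,u'}\{(u^Tu')^2\Lambda_u\Lambda_{u'}\}\le1.$$

Splitting according to whether $\Lambda<d^{-1/2}$ gives

$$E\|M\|_F^2=E_0(\Lambda\|M\|_F^2)\le(1+\delta^{-3/2})d^{-1/2}\to0.$$

Therefore $E(u^T\widetilde Pu)\le E\|M\|\to0$.

Projecting $\widetilde A$ onto the Frobenius ball of radius $2\lambda^{1/2}$ does not increase the loss under (B.4). After this projection, $E\|\widetilde A^Tu\|^2\le4\lambda E\|M\|\to0$, while

$$L(\widetilde A|A)\ge\|A\|_F^2-2\|A\|_F\|\widetilde A^Tu\|.$$

Finally, the null distribution $\pi_1N(0,s_1I)+\pi_2N(0,s_2I)$ has covariance $I$ and satisfies (A-ii). The size of the test under it tends to zero. By the bound on $E_0(\Lambda^2)$ and the Cauchy–Schwarz inequality, the average power also tends to zero. Choose $(u,\xi)$ using the sum of $E(u^T\widetilde Pu)$, $E\|\widetilde A^Tu\|^2$ and the power as the criterion. □

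*Proof of Theorem 6.2.* Take $w_j\sim N(0,\rho(I-uu^T))$. Given $u$, the columns are i.i.d. as $N(0,\rho I+(\lambda-\rho)uu^T)$. The posterior density of $u$ is proportional to $\exp(c\,u^TXX^Tu)$ for some $c>0$.

Use an eigenbasis of $XX^T$, with eigenvalues $l_1\ge l_2\ge\cdots$, and let $u_k$ be the coordinates of $u$. By sign symmetry, $M=E(uu^T\mid X)$ is diagonal. Exchanging the first and $k$th coordinates shows that $M_{11}\ge M_{kk}$, because

$$(u_1^2-u_k^2)\big\{e^{c(l_1u_1^2+l_ku_k^2)}-e^{c(l_1u_k^2+l_ku_1^2)}\big\}\ge0.$$

By Theorem 2.1 and (2.1),

$$E(u^T\widetilde Pu)\le E\|M\|=E\{(\hat u_1^Tu)^2\}\to\frac{\theta_*-\rho}{\lambda-\rho}.$$

Under (B.4), $\mathrm{tr}(\Sigma\widetilde P)=\rho+(\lambda-\rho)u^T\widetilde Pu+o(1)$. This gives both claims. □
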